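# A SHORT PROOF OF THE LOCAL CONVERGENCE RATE OF SCP, SCQP AND SQCQP AT NONDEGENERATE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Messerer, Baumgärtner and Diehl on Sequential Convex Programming (SCP), Sequential Convex Quadratic Programming (SCQP) and Sequential Quadratically Constrained Quadratic Programming (SQCQP). It concerns smooth convex-over-nonlinear problems, at a solution with linearly independent active constraint gradients, strict complementarity and a positive definite reduced Hessian approximation. There the three methods share one local contraction or divergence rate, which is determined by two linear matrix inequalities. The proof rests on a projection of the error that, to first order, is multiplied by a diagonal matrix in each step. This yields an explicit norm in which convergence, sharpness of a positive rate and instability follow from one pair of estimates. No perturbation theorem for active sets and no stability theorem for fixed points is needed.

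## 1. INTRODUCTION

The subject of this note is the nonlinear program (NLP)

$$
\min_{w\in\mathbb R^n}\ f_0(w)\qquad\text{s.t.}\qquad f_i(w)\le 0,\quad i=1,\dots,q,\qquad g(w)=0, \tag{1}
$$

where $f_i=\phi_i\circ F_i$ for $i=0,\dots,q$. The outer functions $\phi_i:\mathbb R^{m_i}\to\mathbb R$ are convex and $C^3$, while $F_i:\mathbb R^n\to\mathbb R^{m_i}$ and $g:\mathbb R^n\to\mathbb R^p$ are $C^2$. SCP, SCQP and SQCQP replace (1) by a sequence of convex problems that retain curvature of the $\phi_i$ and discard that of the $F_i$ and $g$.

Linear convergence of SCP was established by Tran-Dinh and Diehl [13]. Exact rates were found for SCQP in [14], for unconstrained SCP and Generalized Gauss-Newton in [4], and for constrained SCP in [8]. Messerer, Baumgärtner and Diehl [7, Thm. 4.5] unified these results and added SQCQP. Theirs is the only proof for all three methods that we know of, and the recent version for SQP-type methods in [6, Thm. 3] is deduced from it. It identifies the active set through a theorem of Robinson [11], compares three residual maps, and computes a block column of the inverse KKT matrix. It then finds a spectral radius by similarity transformations and concludes with linear stability theory [10].

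We keep from [7] the linearization by the implicit function theorem and the projection onto the null space of the active constraints. The simplification comes from following a different quantity. Let $Z$ be a suitable basis of that null space, $E_*$ the neglected part of the Hessian, and $d$ the primal error. To first order, each component of

$$u=Z^\top E_*d$$

is just multiplied by a constant in every step. Moreover, $u$ determines the next primal error, and the primal error determines the next dual error. A maximum norm that gives small weights to these two errors therefore displays the rate directly. The matrix computations and the stability theory drop out, and the active set is handled by the same application of the implicit function theorem.

The supporting devices are classical. Applying the implicit function theorem to the full KKT system goes back to Fiacco and McCormick [5], and writing complementarity as a maximum is standard. Weights in geometric progression appear in the usual proof of Ostrowski's theorem [9], and invariant cones in instability proofs in the tradition of Chetaev. For equality constrained SQP, weighted error measures were used by Bai and Mei [1], with a multiple of the identity as Hessian, and by Cunis and Kolmanovsky [3], under a sufficient condition on the Hessian error.

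### Outline

Section 2 puts the three methods into one form. Section 3 contains the proof, which consists of one lemma on a single step and the theorem itself, followed by two examples. Section 4 concludes.

### Notation and preliminaries

We write $z=(w,\mu,\lambda)$ for the primal-dual variable, with $\mu\ge0$ for all iterates, and $\mathcal L(z)=f_0(w)+\sum_{i=1}^q\mu_if_i(w)+\lambda^\top g(w)$ for the Lagrangian. The operators $\nabla$ and $\nabla^2$ act on $w$, and $\nabla g$ is the transposed Jacobian. Further, $J_i$ is the Jacobian of $F_i$, $f^{\rm lin}(w;\bar w)$ is the linearization of $f$ at $\bar w$, and $|\cdot|$ is the maximum norm. KKT and LICQ stand for the Karush-Kuhn-Tucker conditions and the linear independence constraint qualification.

As in [7], convergence and divergence are meant in the sense of stability theory. A method *converges locally* to $z^*$ if, for each neighborhood $U$ of $z^*$, all sequences that start close enough to $z^*$ stay in $U$ and tend to $z^*$. The point $z^*$ is *unstable* if some neighborhood of it is left by sequences that start arbitrarily close to it. Convergence is *R-superlinear* if $|z_k-z^*|^{1/k}\to0$.

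Besides the implicit function theorem for $C^1$ maps, we use two textbook facts.

- If $M\succ0$ and $N$ are symmetric, some invertible $P$ makes $P^\top MP=I$ and $P^\top NP$ diagonal.
- The KKT points of a differentiable convex program are its primal-dual solutions, i.e., the saddle points of its Lagrangian. They form a convex set. If this set is nonempty, every minimizer is the primal part of one of them [12, Secs. 28 and 36].

### Illustrative Example

**Example 1.1.** Take $w=(x,y)$, $F_0(w)=(x,y,xy)$, $\phi_0(v)=\frac12v_1^2+8v_2^2+2v_3$ and no constraints. All three methods, defined below, iterate

$$(x,y)\mapsto(-2y,\,-x/8).$$

Two steps divide the error by four, so the rate should be $\frac12$. Yet from the starting point $(0,t)$ the Euclidean error doubles in every other step. A statement about Q-linear convergence thus refers to a suitable norm, and our proof will supply one.

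## 2. METHODS FOR SMOOTH CONSTRAINED NLP

Define the matrices

$$
B_i(w):=J_i(w)^\top\nabla^2\phi_i(F_i(w))J_i(w)\succeq0,\qquad B(z):=B_0(w)+\sum_{i=1}^q\mu_iB_i(w).
$$

At the current iterate $\bar z$, each method solves a subproblem

$$
\min_w\ h_0(w;\bar z)\qquad\text{s.t.}\qquad h_i(w;\bar z)\le0,\quad i=1,\dots,q,\qquad g^{\rm lin}(w;\bar w)=0. \tag{2}
$$

With $s=w-\bar w$, the model functions are

$$
\begin{aligned}
&\text{SCP:} && h_i=\phi_i\big(F_i(\bar w)+J_i(\bar w)s\big), && i\ge0,\\
&\text{SQCQP:} && h_i=f_i^{\rm lin}(w;\bar w)+\tfrac12s^\top B_i(\bar w)s, && i\ge0,\\
&\text{SCQP:} && h_0=f_0^{\rm lin}(w;\bar w)+\tfrac12s^\top B(\bar z)s,\qquad h_i=f_i^{\rm lin}(w;\bar w), && i\ge1.
\end{aligned}
$$

The next iterate $T(\bar z)$ is a primal-dual solution of (2). If there are several, the one nearest to $\bar z$ is taken.

We need only the following common properties, which can be read off from the formulas. The $h_i$ are convex in $w$ when $\bar\mu\ge0$. Both $h_i$ and $\nabla h_i$ are $C^1$ in $(w,\bar z)$. Finally, at $w=\bar w$,

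$$
h_i=f_i,\qquad \nabla h_i=\nabla f_i,\qquad \nabla^2h_0+\sum_{i=1}^q\bar\mu_i\nabla^2h_i=B(\bar z). \tag{3}
$$

The KKT conditions of (2), including all inequalities, are equivalent to $R(z;\bar z)=0$, where

$$
R(z;\bar z):=\begin{bmatrix}\nabla h_0(w;\bar z)+\sum_{i=1}^q\mu_i\nabla h_i(w;\bar z)+\nabla g(\bar w)\lambda\\[2pt] \big(\max\{h_i(w;\bar z),-\mu_i\}\big)_{i=1}^q\\[2pt] g^{\rm lin}(w;\bar w)\end{bmatrix}.
$$

By (3), setting $\bar z=z$ gives the KKT residual of (1):

$$
R(z;z)=\Big(\nabla\mathcal L(z),\ \big(\max\{f_i(w),-\mu_i\}\big)_{i=1}^q,\ g(w)\Big). \tag{4}
$$

## 3. LOCAL CONVERGENCE ANALYSIS

Let $z^*$ be a KKT point of (1) at which LICQ and strict complementarity hold. Let the rows of $\Gamma_*$ be the gradients at $w^*$ of the active inequality constraints and of the equality constraints. We say that $w^*$ is *fully determined* if $\ker\Gamma_*=\{0\}$. Otherwise, let the columns of $Z$ be a basis of $\ker\Gamma_*$. Put

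$$
B_*:=B(z^*),\qquad \Lambda_*:=\nabla^2\mathcal L(z^*),\qquad E_*:=\Lambda_*-B_*,
$$

and mark reduced matrices by a tilde, as in $\widetilde B_*:=Z^\top B_*Z$.

A change of basis acts on the reduced matrices by congruence, so it preserves all matrix inequalities between them. When $\widetilde B_*\succ0$, we may therefore choose $Z$ such that

$$
\widetilde B_*=I,\qquad \widetilde E_*=\Theta=\operatorname{diag}(\theta_j),\qquad \widetilde\Lambda_*=I+\Theta. \tag{5}
$$

We split a primal-dual error as $\delta=(d,\nu)$, with primal part $d$ and dual part $\nu$, and attach to it the vector $u:=Z^\top E_*d$.

**Lemma 3.1.** *Let $z^*$ be a KKT point with LICQ and strict complementarity, and let $Z$ satisfy (5). For $\bar z$ near $z^*$, subproblem (2) has exactly one primal-dual solution $T(\bar z)$. The map $T$ extends to a $C^1$ map around its fixed point $z^*$, and its Jacobian $A$ at $z^*$ is the same for the three methods. There is a $c>0$ such that $|Z\xi|\le c|\xi|$ for all $\xi$ and such that $(d',\nu')=A(d,\nu)$ always satisfies*

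$$
u':=Z^\top E_*d'=-\Theta u,\qquad |d'|\le c|u|,\qquad |\nu'|\le c|d|. \tag{6}
$$

*Proof.* By (4), $R(z^*;z^*)=0$. Near $(z^*;z^*)$, strict complementarity makes the $i$-th maximum in $R$ equal to $h_i$ if constraint $i$ is active at $w^*$, and to $-\mu_i$ if it is not. Hence $R$ is $C^1$ there. List the inactive constraints $\mathcal I$ and their multipliers last. By (3), the partial Jacobians at $(z^*;z^*)$ are

$$
K:=\frac{\partial R}{\partial z}=\begin{bmatrix}B_*&\Gamma_*^\top&\nabla f_{\mathcal I}(w^*)\\ \Gamma_*&0&0\\0&0&-I\end{bmatrix},\qquad 
L:=\frac{\partial R}{\partial\bar z}=\begin{bmatrix}E_*&0&0\\0&0&0\\0&0&0\end{bmatrix}.
$$

The formula for $L$ holds because $K+L$ is the Jacobian of (4), which is $K$ with $\Lambda_*$ in place of $B_*$.

Suppose that $K(d',\nu')=(r,0,0)$. The last two block rows give $\nu'_{\mathcal I}=0$ and $d'=Z\xi$ for some $\xi$. Multiplying the first block row by $Z^\top$ gives $\xi=Z^\top r$. Thus

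$$
d'=ZZ^\top r. \tag{7}
$$

For $r=0$ we get $d'=0$, and then $\nu'=0$ by LICQ. So $K$ is invertible.

The implicit function theorem now provides a $C^1$ map $T$ with $T(z^*)=z^*$ and Jacobian $A=-K^{-1}L$, such that $T(\bar z)$ is an isolated zero of $R(\cdot\,;\bar z)$. For $\bar\mu\ge0$ the zeros are the KKT points of a convex program and form a convex set, so $T(\bar z)$ is the only one.

Finally, (7) with $r=-E_*d$ gives $d'=-Zu$, and hence $u'=-\Theta u$. Since $L(d,\nu)$ does not depend on $\nu$, the vector $\nu'$ is a linear function of $d$. Any sufficiently large $c$ will therefore do. $\square$

### 3.1. Linear Convergence Rate

The following is Theorem 4.5 of [7], with the meaning of the rate spelled out. In [7] the rate is identified as the spectral radius of $A$. Parts (a) and (b) show in addition that a positive rate is the exact worst-case error quotient in an explicit norm.

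**Theorem 3.2.** *Let $z^*$ be a KKT point of (1), for instance a local minimizer with its multipliers, that satisfies LICQ and strict complementarity. Then SCP, SCQP and SQCQP all leave $z^*$ fixed. Suppose further that $w^*$ is not fully determined and that $\widetilde B_*\succ0$. Let $\alpha_*$ be the least $\alpha\ge0$ with*

$$
-\alpha\widetilde B_*\preceq\widetilde E_*\preceq\alpha\widetilde B_*. \tag{8}
$$

*Then the common Jacobian $A$ of the three iteration maps has spectral radius $\alpha_*$, and the following statements hold for each method.*

*(a) For every positive $\alpha\ge\alpha_*$ there is a norm, independent of the method, in which*

$$
\|T(z)-z^*\|\le(\alpha+o(1))\,\|z-z^*\|\qquad\text{as } z\to z^*. \tag{9}
$$

*(b) If $\alpha=\alpha_*>0$, this bound is attained. There is an open cone $\mathcal C$, independent of the method and containing a vector $(d,0)$ with $d\ne0$, such that for $z\in z^*+\mathcal C$ near $z^*$,*

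$$
T(z)\in z^*+\mathcal C\qquad\text{and}\qquad\|T(z)-z^*\|=(\alpha_*+o(1))\,\|z-z^*\|.
$$

*(c) If some $\alpha\in[0,1)$ satisfies*

$$
\frac1{1+\alpha}\widetilde\Lambda_*\preceq\widetilde B_*\preceq\frac1{1-\alpha}\widetilde\Lambda_*, \tag{10}
$$

*then the method converges locally. For $\alpha>0$ the convergence is Q-linear in the norm of (a), with asymptotic factor at most $\alpha$. For $\alpha=0$ it is R-superlinear.*

*(d) If $\alpha_*>1$, then $z^*$ is unstable. Local convergence requires $\widetilde B_*\succeq\frac12\widetilde\Lambda_*$. If $\widetilde\Lambda_*\succ0$ and $\widetilde B_*\succ\frac12\widetilde\Lambda_*$, then the method converges locally and Q-linearly.*

*Proof.* By (4), $z^*$ is a KKT point of its own convex subproblem. It is thus the nearest solution, and $T(z^*)=z^*$. For the rest, choose $Z$ as in (5), so that $\alpha_*=\max_j|\theta_j|$.

Fix a positive $\alpha\ge\alpha_*$ and a weight $\eta>0$ with $c\eta<\alpha$. Define the norm

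$$
\|\delta\|:=\max\{|u|,\ \eta|d|,\ \eta^2|\nu|\}. \tag{11}
$$

Write it as $\max\{a(\delta),b(\delta)\}$ with the seminorms

$$
a(\delta):=\max_{j:\,|\theta_j|=\alpha}|u_j|,\qquad b(\delta):=\max\Big\{\max_{j:\,|\theta_j|<\alpha}|u_j|,\ \eta|d|,\ \eta^2|\nu|\Big\},
$$

where an empty maximum is zero. Let $\beta<\alpha$ be the largest of $c\eta$ and those $|\theta_j|$ that lie below $\alpha$. By (6),

$$a(A\delta)=\alpha\,a(\delta),\qquad b(A\delta)\le\beta\|\delta\|.$$

For $\delta=z-z^*$, the next error is $\delta^+:=T(z)-z^*=A\delta+o(\|\delta\|)$. Therefore

$$
a(\delta^+)=\alpha\,a(\delta)+o(\|\delta\|),\qquad b(\delta^+)\le\beta\|\delta\|+o(\|\delta\|). \tag{12}
$$

*Part (a).* Take the larger of the two quantities in (12).

*Part (b).* Let $\mathcal C:=\{\delta: a(\delta)>b(\delta)\}$. On this cone $a(\delta)=\|\delta\|$. So for small $\delta\in\mathcal C$, (12) gives

$$a(\delta^+)=(\alpha_*+o(1))\|\delta\|>b(\delta^+).$$

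Hence $\delta^+\in\mathcal C$ and $\|\delta^+\|=a(\delta^+)$, as claimed. Now pick $j$ with $|\theta_j|=\alpha_*$ and let $e_j$ be the $j$-th unit vector. The error $(Ze_j,0)$ has $u=\theta_je_j$. It lies in $\mathcal C$, because for it $a=\alpha_*>c\eta\ge b$.

*Spectral radius.* We have $\|A\delta\|\le\alpha\|\delta\|$ for every positive $\alpha\ge\alpha_*$, so the spectral radius is at most $\alpha_*$. If $\alpha_*>0$ and $j$ is as above, (6) shows that the nonzero functional $\delta\mapsto u_j$ is a left eigenvector of $A$ with eigenvalue $-\theta_j$. This gives equality.

*Part (c).* By (5), condition (10) says $|\theta_j|\le\alpha$ for all $j$, that is, $\alpha\ge\alpha_*$. Let $\alpha>0$. By (9), on every small ball around $z^*$ the map $T$ shrinks the error by a fixed factor below one. The iterates thus stay in the ball and converge, and (9) bounds their asymptotic factor by $\alpha$. If (10) holds with $\alpha=0$, this argument applies to every $\alpha\in(0,1)$. Since all norms are equivalent, $|z_k-z^*|^{1/k}\to0$.

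*Part (d).* Let $\alpha_*>1$. By (b), there is a ball around $z^*$ in which errors from $\mathcal C$ remain in $\mathcal C$ and grow by a fixed factor above one. The sequence starting at $z^*+t(Ze_j,0)$ therefore leaves this ball, however small $t>0$ is.

By (5), $\widetilde B_*\succeq\frac12\widetilde\Lambda_*$ means $\theta_j\le1$ for all $j$. If this fails, then $\alpha_*>1$. Likewise, $\widetilde\Lambda_*\succ0$ and $\widetilde B_*\succ\frac12\widetilde\Lambda_*$ together mean $-1<\theta_j<1$ for all $j$. Then $\alpha_*<1$, and (c) applies with any positive $\alpha\in[\alpha_*,1)$. $\square$

**Example 3.3.** In Example 1.1 we have

$$
B_*=\begin{bmatrix}1&0\\0&16\end{bmatrix},\qquad E_*=\begin{bmatrix}0&2\\2&0\end{bmatrix},\qquad Z=\frac1{\sqrt2}\begin{bmatrix}1&1\\ \frac14&-\frac14\end{bmatrix},\qquad \Theta=\operatorname{diag}\big(\tfrac12,-\tfrac12\big).
$$

For small $\eta$, the norm (11) is $(|x|+4|y|)/\sqrt8$. Every step halves it exactly.

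For $\alpha_*=0$, the proof in [7] describes the convergence as faster than linear, which is what part (c) makes precise. This case cannot be read as Q-linear convergence with factor zero. The next example shows why, in the spirit of those of Byrd [2] and Yuan [15].

**Example 3.4.** Take $w=(x,y)$, $F_0(w)=(x,\ xy-\frac23x^3)$, $\phi_0(v)=\frac12v_1^2+v_2$ and the single constraint $g(w)=y-x^2=0$. The origin is a local minimizer with $\lambda^*=0$, $\widetilde B_*=1$ and $\widetilde E_*=0$, so $\alpha_*=0$. All three methods iterate

$$
(x,y,\lambda)\mapsto(-y,\ -2xy-x^2,\ -x).
$$

In particular, $(t,0,0)\mapsto(0,-t^2,-t)\mapsto(t^2,0,0)$. As $t\to0$, the primal-dual error quotient of the first step and the primal error quotient of the second step stay away from zero in any fixed norm. Neither $z_k$ nor $w_k$ converges Q-superlinearly.

## 4. CONCLUSIONS

We reproved the rate theorem of [7] for SCP, SCQP and SQCQP under its original assumptions: smoothness, LICQ, strict complementarity and a positive definite reduced Hessian approximation. One application of the implicit function theorem gives the recursion (6). In the norm (11), this recursion becomes the two estimates (12), from which contraction, sharpness and instability follow. The methods enter only through convexity, smoothness and the identities (3), so the proof also covers any other model functions with these properties.
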